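# Projections of linear estimates of a convex density: exact rates and completeness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much the mean integrated squared error of a linear density estimate can be reduced by projecting it onto the convex densities on the $d$-dimensional cube that obey a given Lipschitz bound. The best linear estimates have maximal risk of order $n^{-3/(d+3)}$, and projecting them does not change this order. For $d\ge5$ and any fixed bounded, coordinatewise even, compactly supported kernel, we find the order of the maximal risk of the projected kernel estimate at every bandwidth in $(0,1]$. The best order is $n^{-3/(d+2)}$, strictly between the least squares rate $n^{-2/d}$ and the minimax rate $n^{-4/(d+4)}$. If arbitrary linear estimates are admitted, nothing is lost. For all $d$ and $n$, every permutation invariant estimate with values in the family is a limit of projections of linear estimates, so the infimum of their maximal risks is exactly the minimax risk.

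## RÉSUMÉ

Nous étudions la projection d'estimateurs linéaires sur les densités convexes du cube de dimension $d$ satisfaisant une borne de Lipschitz donnée. Elle n'améliore pas la vitesse des meilleurs estimateurs linéaires. Pour $d\ge5$ et un noyau fixé, borné, pair en chaque coordonnée et à support compact, la meilleure vitesse après projection est $n^{-3/(d+2)}$. Les projections d'estimateurs linéaires quelconques approchent le risque minimax d'aussi près que l'on veut.

## 1 INTRODUCTION

Consider a statistician who knows the shape of a density and has computed a kernel or series estimate which lacks that shape. If the admissible densities form a closed convex set, the estimate can be replaced by its projection onto that set, and the integrated squared error cannot increase. Following Gajek (1986), Rychlik (1999) determined these projections for monotone and for symmetric unimodal densities. He recommended constructing an efficient unrestricted estimate and projecting it afterwards. He also recorded the usual objection that this does not improve the rate of convergence.

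In this paper we examine the recommendation and the objection for convex Lipschitz densities of several variables. Here the matter is important, because in high dimensions neither linear smoothing nor the shape restriction is adequate by itself. We show that the objection is correct for every rate optimal linear estimate. For $d\ge5$, projecting an undersmoothed kernel estimate gains a power of $n$, which we determine exactly. Finally, projections of general linear estimates can match any estimate whatever.

Smoothing combined with projection was analysed for monotone curves by Mammen (1991) and van der Vaart and van der Laan (2003), and put in a general framework by Mammen et al. (2001). Aguilera et al. (2010) and Chen et al. (2021) studied corrections which enforce multivariate convexity and retain the accuracy of the pilot estimate. Battey and Liu (2013) used undersmoothed pilots in projections onto mixture models.

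It is classical that linear estimates can be suboptimal for spatially inhomogeneous functions, and that constrained fitting can outperform them (Nemirovskii et al. 1985, Donoho et al. 1996). Parhi and Nowak (2023) obtained the lower bound $n^{-3/(d+3)}$ for linear regression estimates over a class generated by ridge functions. We also use ridge functions, to obtain a bound which survives projection.

The minimax rate for our family is $n^{-4/(d+4)}$. This follows from the entropy estimates of Bronshtein (1976) and the general theory of Yang and Barron (1999). In convex regression the rate is attained, up to logarithms, by the sieve estimates of Han and Wellner (2016) and by the algorithm of Kur and Putterman (2022). Neither method consists in projecting a linear statistic onto the family.

The closest earlier work is that of Kur et al. (2024). They proved that for $d\ge5$ the projection of the raw regression data, that is, the least squares estimate, has maximal risk $n^{-2/d}$ up to logarithms. This is an instance of a phenomenon described by Birgé and Massart (1993). We borrow from Kur et al. the idea of testing an estimate on a piecewise affine approximation of a paraboloid. To our knowledge, it was not known how much of the loss can be recovered by linear processing before the projection.

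Section 2 contains three propositions, which are proved in Section 3. Section 4 discusses related families and the limits of the results.

## 2 RESULTS

Let $I=[0,1]^d$ and $\mathcal H=L_2(I)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Fix $L>0$ and put
$$
\mathcal F=\Big\{f:\ f\ge0,\ \int_I f=1,\ f\text{ is convex},\ |f(x)-f(y)|\le L\sum_{k}|x_k-y_k|\Big\}.
$$
This is a compact convex subset of $\mathcal H$, and its members are uniformly bounded. The projection $Q$ onto $\mathcal F$ satisfies
$$
\|Qg-Qg'\|\le\|g-g'\|,\qquad \|Qg-f\|^2\le\langle g-f,Qg-f\rangle,\quad f\in\mathcal F. \tag{1}
$$
We observe independent $X_1,\dots,X_n$ with density $f\in\mathcal F$, and assess an estimate $\hat f$ by
$$
R(\hat f)=\sup_{f\in\mathcal F}E_f\|\hat f-f\|^2 .
$$
An estimate is *linear* if
$$
\tilde f=\frac1n\sum_{i=1}^n\kappa(X_i)
$$
for a square integrable map $\kappa:I\to\mathcal H$, which may depend on $n$. Kernel estimates, histograms and series estimates with deterministic tuning are linear. Write $v(\tilde f)=E\|\tilde f-E\tilde f\|^2$ for the integrated variance under the uniform density.

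The letters $c,C$ denote positive constants which depend only on $d$, $L$ and, where relevant, the kernel. We write $a\asymp b$ if $cb\le a\le Cb$.

**PROPOSITION 1** *Let $d\ge1$. There is $c>0$ such that, if $n^{-1}\le V\le cn^{-1/(d+1)}$, every linear estimate with $v(\tilde f)\le V$ satisfies*
$$
R(Q\tilde f)\ge c\,(nV)^{-3/d}. \tag{2}
$$

No assumption is made on the bias. Note that $R(\tilde f)$ is at least as large as both $v(\tilde f)$ and $R(Q\tilde f)$. Taking $V$ of order $n^{-3/(d+3)}$, we draw two conclusions for large $n$. Every linear estimate has $R(\tilde f)\ge cn^{-3/(d+3)}$. Moreover, if $R(\tilde f)$ is of that order, then so is $R(Q\tilde f)$. Thus only an inefficient pilot can lead to a better rate.

We turn to kernel estimates. Let $K$ be a fixed bounded measurable function, supported in $[-1,1]^d$, even in each coordinate, and with integral one. It may take negative values, so kernels of any order are allowed. For $0<h\le1$ we treat the boundary by reflection (Schuster 1985):
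$$
\tilde f_h(x)=\frac1n\sum_{i=1}^nk_h(x,X_i),\qquad
k_h(x,y)=h^{-d}\sum_{s\in\{-1,1\}^d}\ \sum_{m\in\mathbb Z^d}K\Big(\frac{x-sy-2m}{h}\Big),
$$
where $sy$ is the coordinatewise product. Lemma 1 below gives $R(\tilde f_h)\le C(h^3+n^{-1}h^{-d})$. Hence the linear rate $n^{-3/(d+3)}$ is attained at $h=n^{-1/(d+3)}$.

**PROPOSITION 2** *Let $d\ge5$. For $n\ge n_0(d,L,K)$, uniformly in $0<h\le1$,*
$$
R(Q\tilde f_h)\asymp
\begin{cases}
n^{-2/d}, & h\le n^{-1/d},\\
n^{-1/2}h^{2-d/2}, & n^{-1/d}\le h\le n^{-1/(d+2)},\\
h^3, & h\ge n^{-1/(d+2)}.
\end{cases} \tag{3}
$$
*In particular, $\inf_hR(Q\tilde f_h)\asymp n^{-3/(d+2)}$, and this order is attained at $h=n^{-1/(d+2)}$.*

At the best bandwidth the pilot has risk of order $n^{-2/(d+2)}$, and the projection reduces it to $n^{-3/(d+2)}$. For every $d\ge5$,
$$
\max\Big\{\frac{3}{d+3},\frac2d\Big\}<\frac3{d+2}<\frac4{d+4}.
$$
So the combined method has a better rate than linear smoothing and than projection with negligible smoothing. However, no choice of the fixed kernel or of the bandwidth makes it minimax.

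Proposition 2 also shows that (2) is sharp for $d\ge5$ and $C/n\le V\le n^{-2/(d+2)}$. In this range, kernel estimates are rate optimal pilots among all linear estimates with variance at most $V$.

One might expect the remaining gap to be inherent in the method. It is not.

**PROPOSITION 3** *Let $d\ge1$, $n\ge1$, and let $\hat f:I^n\to\mathcal F$ be measurable and invariant under permutations of the observations. For every $\delta>0$ there is a linear estimate $\tilde f$ such that*
$$
\sup_{f\in\mathcal F}E_f\|Q\tilde f-\hat f\|^2\le\delta .
$$
*Consequently,*
$$
\inf_{\tilde f\ \mathrm{linear}}R(Q\tilde f)=\inf_{\hat f}R(\hat f), \tag{4}
$$
*where the second infimum is over all estimates.*

Any estimate can be averaged over permutations and projected without increasing its risk. Therefore its whole risk function is matched, up to an arbitrarily small error, by the projection of a linear estimate. In particular, such projections attain the minimax rate in every dimension.

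## 3 PROOFS

Lemmas 1 and 2 bound the bias and the random part of a kernel estimate. Lemma 3 shows that convex functions close to a piecewise affine density can fit only a small part of the noise. Lemma 4 describes projections of remote points. The proofs of the propositions follow.

Put $Tg(x)=\int_Ik_h(x,y)g(y)\,dy$. This is the convolution of $h^{-d}K(\cdot/h)$ with the extension of $g$ that is even and 2-periodic in each coordinate. The function $k_h$ is symmetric, is bounded by $Ch^{-d}$, and vanishes when $|x-y|_\infty>h$. Hence $T$ is self-adjoint and is bounded on $L_2$ and $L_\infty$ uniformly in $h$. Also $T1=1$.

Let $P$ be the distribution of $X_1$ and $P_n$ the empirical measure. The noise $\xi=\tilde f_h-Tf$ satisfies
$$
\langle\xi,g\rangle=(P_n-P)(Tg),\qquad E\xi(x)^2\le C/(nh^d). \tag{5}
$$
Throughout,
$$
b=\max\{h,n^{-1/d}\},\qquad W=n^{-1/2}b^{2-d/2},\qquad \lambda=\tfrac12\min\{L,1/d\}.
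$$
A Lipschitz function on $I$ with integral one and partial derivatives bounded by $2\lambda$ takes values in $[1/2,3/2]$. If it is convex, it therefore belongs to $\mathcal F$.

**LEMMA 1** *For $f\in\mathcal F$ we have $\|Tf-f\|^2\le Ch^3$.*

*Proof.* The Lipschitz condition gives $|Tf-f|\le Ch$, so it suffices to prove $\int_I|Tf-f|\le Ch^2$. The complement of $I_h=[h,1-h]^d$ has volume at most $2dh$ and contributes at most $Ch^2$. On $I_h$,
$$
Tf(x)-f(x)=\frac12\int K(z)\,[f(x+hz)+f(x-hz)-2f(x)]\,dz .
$$
The bracket is nonnegative by convexity. Its integral over $I_h$ is the difference of the integrals of $f(x)-f(x-hz)$ over $I_h+hz$ and over $I_h$. This function is bounded by $Ch$, and the symmetric difference of the two sets has volume at most $Ch$. □

For a box $B\subset I$ with sides $r_1,\dots,r_d$ and volume $|B|$, let $\mathcal C(B)$ consist of the convex functions $u$ on $B$ such that
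$$
|u|\le1,\qquad |u(x)-u(y)|\le\sum_k|x_k-y_k|/r_k.
$$
Restriction to a smaller box $B'$ maps $\mathcal C(B)$ into $\mathcal C(B')$. Define
$$
Z_B=\sup_{u\in\mathcal C(B)}\Big|\int_Bu\,\xi\Big|.
$$

**LEMMA 2** *If $d\ge5$, $f\in\mathcal F$, and all sides of $B$ are at least $b$, then*
$$
(EZ_B^2)^{1/2}\le C|B|^{1-2/d}\,W .
$$

*Proof.* By Bronshtein (1976), $\mathcal C(I)$ has an $\varepsilon$-net in the uniform norm with at most $\exp(C\varepsilon^{-d/2})$ elements. After rescaling, $\mathcal C(B)$ has $4^{-j}$-nets with at most $\exp(C2^{jd})$ elements. Let $u_j$ be a nearest point to $u$ in the $j$th net, with $u_0=0$. Let $J\ge0$ be the largest integer with $2^{Jd}\le|B|/b^d$, and write
$$
u=\sum_{j=1}^J(u_j-u_{j-1})+(u-u_J).
$$

For given $j$ there are at most $\exp(C2^{jd})$ functions $T((u_j-u_{j-1})1_B)$. Each is bounded by $C4^{-j}$ and has second moment at most $C16^{-j}|B|$. By (5), Bernstein's inequality and a union bound, the supremum of $|\int_B(u_j-u_{j-1})\xi|$ has root mean square at most
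$$
C4^{-j}\Big[\Big(\frac{2^{jd}|B|}{n}\Big)^{1/2}+\frac{2^{jd}}n\Big]\le C2^{j(d/2-2)}\Big(\frac{|B|}n\Big)^{1/2}.
$$
Here we used $2^{jd}\le n|B|$. Since $d>4$, the sum over $j\le J$ is at most $C|B|^{1-2/d}W$.

The remainder contributes at most $4^{-J}\int_B|\xi|$, and $4^{-J}\le4b^2|B|^{-2/d}$. It remains to show that
$$
E\Big(\int_B|\xi|\Big)^2\le C|B|^2/(nb^d). \tag{6}
$$
If $b=h$, this follows from (5). If $b=n^{-1/d}$, let $B^+$ be the $h$-neighbourhood of $B$ in the maximum norm. Then $|B^+|\le3^d|B|$ and $\int_B|\xi|\le C(P_n(B^+)+|B|)$. Since $n|B|\ge1$, we have $EP_n(B^+)^2\le C|B|^2$, and (6) follows. □

Consider the density
$$
q(x)=1+\lambda\sum_{k=1}^d\big[(x_k-\tfrac12)^2-\tfrac1{12}\big].
$$
Let $1/\ell\ge3$ be an integer. Replace each parabola by its linear interpolant at the multiples of $\ell$, and subtract the constant which restores the integral. The resulting density $q_\ell\in\mathcal F$ is affine on each cube of the grid of mesh $\ell$, and $|q_\ell-q|\le C\ell^2$.

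**LEMMA 3** *Let $d\ge5$, $0<\rho\le1/3$ and $\rho\ell\ge b$, and let the parent density be $f=q_\ell$. If $u$ is a statistic with values in $\mathcal F$ and $\varepsilon^2=E\|u-f\|^2$, then*
$$
E\langle\xi,u-f\rangle\le W\big(C\ell^{1-2/d}+C\rho^{1-2/d}+C_\rho\,\varepsilon\ell^{-2}\big), \tag{7}
$$
*where only $C_\rho$ depends on $\rho$.*

*Proof.* We first recall an interior estimate. Let $g$ be convex on a cube $D$ of side $s$, and let $D'$ be the concentric cube of side $(1-2\rho)s$. Then
$$
g|_{D'}\in C_\rho\Big(s^{-d}\int_Dg^2\Big)^{1/2}\mathcal C(D'). \tag{8}
$$
Indeed, average the inequalities
$$
2g(x+y)-g(x+2y)\le g(x)\le\tfrac12[g(x+y)+g(x-y)]
$$
over $|y|_\infty\le\rho s/4$. This bounds $|g|$ on the concentric cube of side $(1-\rho)s$, and convexity then bounds the slopes on $D'$.

The grid cubes touching $\partial I$ form a union of $3^d-1$ boxes, each with sides at least $\ell$ and volume at most $\ell$. On each such box $B$, both $u$ and $f$ belong to $C\,\mathcal C(B)$. By Lemma 2, this region contributes the first term in (7).

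For any other grid cube $D$, the concentric cube $D^*$ of side $3\ell$ lies in $I$. Put $e_D^2=\ell^{-d}\int_{D^*}(u-f)^2$, so that
$$
E\sum_De_D^2\le3^d\ell^{-d}\varepsilon^2. \tag{9}
$$
Let $a_D$ be the affine function equal to $f$ on $D$. Then $|f-a_D|\le C\ell^2$ on $D^*$. Apply (8) to the convex function $u-a_D$, first on $D$, and then on $D^*$ with $\rho$ replaced by $1/3$. We obtain
$$
(u-f)|_{D'}\in C_\rho e_D\,\mathcal C(D'),\qquad (u-f)|_D\in C(\ell^2+e_D)\,\mathcal C(D).
$$

The set $D\setminus D'$ consists of $3^d-1$ boxes, each with sides at least $\rho\ell$ and volume at most $\rho\ell^d$. Let $Y_D$ be the sum of $Z_B$ over these boxes. Then
$$
\int_D(u-f)\xi\le C\ell^2Y_D+C_\rho e_D(Z_{D'}+Y_D).
$$
By Lemma 2,
$$
(EY_D^2)^{1/2}\le C\rho^{1-2/d}\ell^{d-2}W,\qquad (EZ_{D'}^2)^{1/2}\le C\ell^{d-2}W .
$$
There are at most $\ell^{-d}$ cubes. Summing $C\ell^2EY_D$ gives the second term in (7). The Cauchy–Schwarz inequality and (9) give the third. □

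Write $Q_{\mathcal G}$ for the projection onto a compact convex set $\mathcal G\subset\mathcal H$.

**LEMMA 4** *Let $y,z\in\mathcal H$, and let $\mathcal G'$ be the set of maximizers of $\langle z,\cdot\rangle$ on $\mathcal G$. Then $Q_{\mathcal G}(y+Az)\to Q_{\mathcal G'}y$ as $A\to\infty$.*

*Proof.* Denote the two projections by $u_A$ and $u'$. The minimizing property of $u_A$ gives
$$
\|u_A-y\|^2+2A\langle z,u'-u_A\rangle\le\|u'-y\|^2 .
$$
Both terms on the left are nonnegative. Hence every limit point of $u_A$ lies in $\mathcal G'$ and is at least as close to $y$ as $u'$ is. It therefore equals $u'$. □

*Proof of Proposition 1.* We construct two densities which the pilot fails to separate. Put $\kappa_0=\kappa-\int_I\kappa$, so that $\int_I\|\kappa_0(x)\|^2dx\le nV$. Let $r=\gamma(nV)^{-1/d}$, where $\gamma\le1/8$ is a small constant to be chosen. Note that $r\le\gamma$.

Let $\tau$ be the $d$th derivative of a nonzero smooth function with compact support in $(-1,1)$, scaled so that $|\tau'|\le1$ and $|\tau''|\le1$. Its Fourier transform satisfies
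$$
|\hat\tau(s)|^2\le C|s|^{d-1},\qquad s\in\mathbb R. \tag{10}
$$
Let $\chi(s)=s^2/2$ for $|s|\le1$, and $\chi(s)=|s|-1/2$ otherwise. Both $\chi$ and $\chi+\tau$ are convex.

Let $x_0$ be the centre of $I$. For a unit vector $\omega$ and $|t|\le1/4$, define on $I$
$$
z(x)=\frac{\omega\cdot(x-x_0)-t}{r},\qquad p=\lambda r\,\tau(z),\qquad f=\lambda r\,\chi(z)+a,\qquad g=f+p-\int_Ip,
$$
where the constant $a$ makes $\int_If=1$. Then $f,g\in\mathcal F$.

Hyperplanes within distance $3/8$ of $x_0$ cut $I$ in sections of measure at least $c$. Thus $\|p\|^2\ge cr^3$, while $|\int_Ip|\le Cr^2$. For small $\gamma$ it follows that
$$
\|g-f\|^2\ge cr^3, \tag{11}
$$
with $c$ independent of $\gamma,\omega,t$.

Let $(X_i,X_i')$ be independent copies of a maximal coupling of $f$ and $g$. On the event $X_i\ne X_i'$, the two coordinates have subdensities $(f-g)_+$ and $(g-f)_+$. Splitting into squared mean and variance, and using $\int_I\kappa_0=0$, we get
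$$
E\|\tilde f(X)-\tilde f(X')\|^2\le\Big\|\int_I\kappa_0\,p\Big\|^2+\frac2n\int_I\|\kappa_0\|^2|g-f| . \tag{12}
$$

We average (12) over uniformly distributed $\omega$ and $t$. At each point, the average of $|g-f|$ is at most $Cr^2$. So the second term has average at most $Cr^2V$.

For the first term, take $\varphi\in\mathcal H$ and extend it by zero. As a function of $t\in\mathbb R$, $\langle p,\varphi\rangle$ is a convolution of the Radon transform of $\varphi$ in direction $\omega$ with the reflected profile of $p$. Plancherel's theorem, the Fourier slice formula and polar coordinates give
$$
\operatorname{ave}_{\omega,t}\langle p,\varphi\rangle^2\le Cr^4\int_{\mathbb R^d}|\hat\tau(r|\eta|)|^2\,|\eta|^{1-d}\,|\hat\varphi(\eta)|^2d\eta\le Cr^{d+3}\|\varphi\|^2,
$$
where the last step uses (10). Sum this over the coordinates of $\kappa_0$ in an orthonormal basis of $\mathcal H$. The first term of (12) then has average at most $Cr^{d+3}nV=C\gamma^dr^3$.

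If $V^{d+1}\le\gamma^{2d}/n$, then $V\le\gamma r$, and the average of (12) is at most $C\gamma r^3$. Fix $\gamma$ sufficiently small. By (11), there are $\omega,t$ for which (12) is at most $\|g-f\|^2/4$. The triangle inequality and (1) yield
$$
\|g-f\|\le2R(Q\tilde f)^{1/2}+\tfrac12\|g-f\|.
$$
Together with (11), this proves (2). □

*Proof of Proposition 2.* Put $u=Q\tilde f_h$. The assertion is equivalent to $R(u)\asymp h^3+W$.

*Upper bound.* By (1),
$$
\|u-f\|^2\le\|Tf-f\|\,\|u-f\|+\langle\xi,u-f\rangle .
$$
Hence $\|u-f\|^2\le\|Tf-f\|^2+CZ_I$. Lemmas 1 and 2 give $R(u)\le C(h^3+W)$.

*Lower bound for small bandwidths.* Suppose $h\le c_1n^{-1/(d+2)}$, where $c_1\le1$ is a constant fixed below. For large $n$ the same bound holds for $b$. Since $W/b^3=(nb^{d+2})^{-1/2}$,
$$
c_1^{-(d+2)/2}\,b^3\le W\le n^{-2/d}. \tag{13}
$$
Let the parent density be $f=q_\ell$, with $\ell\ge b$ to be chosen. We construct a competitor near $q$ which fits more of the noise than Lemma 3 permits near $f$.

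Take a nonzero smooth function $\psi$ with integral zero and compact support in $(0,1)^d$. Put $s=\Gamma b$, where $\Gamma\ge1$ is a constant. For large $n$, place at least $cs^{-d}$ disjoint cubes $x_a+(0,s)^d$ in $[1/4,3/4]^d$, and set
$$
\psi_a(x)=s^2\psi((x-x_a)/s).
$$
We have $\|T\psi_a-\psi_a\|\le C(h/s)\|\psi_a\|$. Fix $\Gamma$ so that the right-hand side is at most $\|\psi_a\|/2$.

Since $f\ge1/2$ and $\int_IT\psi_a=0$, the variable $T\psi_a(X_1)$ has variance $\sigma_a^2\ge cs^{4+d}$. It is bounded by $Cs^2$. As $ns^d\ge1$,
$$
E\langle\xi,\psi_a\rangle^4\le3\sigma_a^4/n^2+Cs^4\sigma_a^2/n^3\le C\sigma_a^4/n^2 .
$$
Hölder's inequality now gives
$$
E|\langle\xi,\psi_a\rangle|\ge c\,\sigma_an^{-1/2}\ge c\,s^{2+d/2}n^{-1/2}.
$$

The Hessian of $q$ is $2\lambda$ times the identity, and its partial derivatives are bounded by $\lambda$. Thus, for a small constant $\gamma>0$,
$$
g=q+\gamma\sum_a\operatorname{sign}(\langle\xi,\psi_a\rangle)\,\psi_a
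$$
always belongs to $\mathcal F$. Since $q-f$ is not random,
$$
E\langle\xi,g-f\rangle\ge c_0W, \tag{14}
$$
where $c_0>0$ does not depend on $\ell$ or $c_1$.

Expand the inequality $\|u-\tilde f_h\|^2\le\|g-\tilde f_h\|^2$ with $\tilde f_h=Tf+\xi$. Using Lemma 1 and $|g-f|\le C\ell^2$, we obtain
$$
2\langle\xi,g-u\rangle\le\|g-Tf\|^2\le C(\ell^4+h^3).
$$
Let $\varepsilon^2=E\|u-f\|^2$. Provided $\rho\ell\ge b$, the last inequality, (14) and Lemma 3 imply
$$
c_0\le C\rho^{1-2/d}+C\frac{h^3}W+C\frac{\ell^4}W+C\ell^{1-2/d}+C_\rho\frac{\varepsilon}{\ell^2}. \tag{15}
$$

We make each of the first four terms at most $c_0/8$. For the first, fix $\rho$ small. For the second, fix $c_1$ small and use (13). For the third, take the largest $\ell$ which achieves this and has $1/\ell\ge3$ an integer. Then $\ell\asymp W^{1/4}$.

By (13), $\ell\to0$ and $\ell/b\ge cb^{-1/4}\to\infty$, uniformly over the bandwidths considered. So for large $n$ the fourth term is also at most $c_0/8$, and $\rho\ell\ge b$ holds. Now (15) gives $\varepsilon^2\ge c\ell^4\ge cW$. By (13), this is at least $c(h^3+W)$.

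*Lower bound for large bandwidths.* If $h>c_1n^{-1/(d+2)}$, then $W\le Ch^3$. By (5), $v(\tilde f_h)\le V:=C/(nh^d)$, where we take $C\ge1$. This $V$ is at least $1/n$ and is at most a constant multiple of $n^{-2/(d+2)}=o(n^{-1/(d+1)})$. Proposition 1 therefore applies for large $n$ and gives $R(u)\ge ch^3$. □

*Proof of Proposition 3.* We assign a face of $\mathcal F$ to each possible histogram of the sample. A fixed function will project close to the desired value on every one of these faces, and a linear statistic will select the face.

*Step 1: reduction to finitely many values.* Since $n$ is fixed and the densities are uniformly bounded, it suffices to approximate $\hat f$ in mean square under the uniform distribution on $I^n$.

Divide $I$ into more than $n$ congruent dyadic bins. As the bins shrink, the conditional expectation of $\hat f$ given the bins of the observations converges to $\hat f$ in mean square. It is permutation invariant and takes values in $\mathcal F$. The probability that two observations share a bin tends to zero.

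Fix a sufficiently fine partition. Let $U_1,\dots,U_M$, $M\ge2$, be all unions of $n$ distinct bins. Let $\Omega_j$ be the event that the sample has one point in each bin of $U_j$. On $\Omega_j$ the conditional expectation is a constant $t_j\in\mathcal F$. As $\mathcal F$ is bounded, it is enough to find, for any $\eta>0$, a linear estimate such that
$$
\|Q\tilde f-t_j\|\le3\eta\quad\text{on }\Omega_j,\qquad j=1,\dots,M. \tag{16}
$$

*Step 2: polyhedral approximations.* Mix $t_j$ with a small multiple of the uniform density. It becomes strictly positive, with slopes strictly less than $L$ in absolute value. Approximate it uniformly by a maximum of finitely many supporting affine functions with distinct gradients.

Adjoin one more affine function, with gradient $(L,\dots,L)$, which slightly exceeds this maximum at the corner $e=(1,\dots,1)$. By the slope bounds, the excess is nowhere on $I$ greater than at $e$.

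Let $\mathcal A_j$ be the finite family of hyperplanes on which two of these affine functions agree. After a small generic perturbation of the intercepts, the families $\mathcal A_1,\dots,\mathcal A_M$ are pairwise disjoint. Adding normalizing constants to the maxima, we obtain $g_j\in\mathcal F$ with $\|g_j-t_j\|\le\eta$.

Let $S_j$ be the union of the hyperplanes in $\mathcal A_j$, and put $N=\bigcup_{i\ne j}(S_i\cap S_j)$. The set $N$ is a finite union of flats of codimension two, and is empty if $d=1$. Removing it from an open convex set leaves a connected dense subset.

*Step 3: one function for all faces.* Let $\mathcal E_j$ be the finite dimensional space of continuous functions on $I$ which are affine on every cell cut out by $\mathcal A_j$. Put $\mathcal G_j=\mathcal F\cap\mathcal E_j$.

Let $\beta_k(u)$ be the left derivative of $u$ at $e$ in the $k$th coordinate. It is linear on $\mathcal E_1+\dots+\mathcal E_M$, is at most $L$ on each $\mathcal G_j$, and equals $L$ at each $g_j$. Define
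$$
\mathcal E_j^0=\Big\{u\in\mathcal E_j:\ \int_Iu=0,\ \beta_1(u)=\dots=\beta_d(u)=0\Big\}.
$$

These spaces are linearly independent. Indeed, suppose $\sum_ju_j=0$ with $u_j\in\mathcal E_j^0$. Then $u_j$ is locally affine off $S_j$, and also off $\bigcup_{i\ne j}S_i$. So it is locally affine off $N$, and hence affine on $I$. The defining conditions of $\mathcal E_j^0$ force $u_j=0$.

Consequently there is a single $y\in\mathcal H$ such that $y-g_j\perp\mathcal E_j^0$ for all $j$. Choose also $z\in\mathcal H$ with $\langle z,u\rangle=\sum_k\beta_k(u)$ on $\mathcal E_1+\dots+\mathcal E_M$.

The maximizers of $\langle z,\cdot\rangle$ on $\mathcal G_j$ form a set which contains $g_j$ and lies in $g_j+\mathcal E_j^0$. The projection of $y$ onto this set is therefore $g_j$. By Lemma 4, we can fix $A$ so that
$$
\|Q_{\mathcal G_j}(y+Az)-g_j\|\le\eta,\qquad j=1,\dots,M. \tag{17}
$$

*Step 4: selecting the face.* On $I$ define the nonnegative polynomials
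$$
m_i(x)=\prod_{k=1}^d[x_k(1-x_k)]^3\ \prod_{l\ne i}\ \prod_{H\in\mathcal A_l}\operatorname{dist}(x,H)^2 .
$$
Extended by zero, they are of class $C^2$. Each $u\in\mathcal F$ extends to a convex function on $\mathbb R^d$, whose Laplacian $\Delta u$ is a nonnegative measure. Hence
$$
\langle\Delta m_i,u\rangle=\int m_i\,d(\Delta u)\ge0. \tag{18}
$$

Put $\alpha_i=P_n(I\setminus U_i)$ and
$$
\tilde f=y+Az-A'\sum_{i=1}^M\alpha_i\,\Delta m_i. \tag{19}
$$
This is a linear estimate, with $\kappa(x)=y+Az-A'\sum_i1\{x\notin U_i\}\Delta m_i$.

On $\Omega_j$ the coefficients are constants, with $\alpha_j=0$ and $\alpha_i>0$ for $i\ne j$. The function $m=\sum_i\alpha_im_i$ then vanishes on $S_j$. It is positive at every interior point outside $S_j\cup N$. To see this, note that such a point lies in at most one $S_i$, with $i\ne j$, and then $m_i$ is positive there. If it lies in none, all the $m_i$ are positive there.

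We claim that $\langle\Delta m,u\rangle=0$ for $u\in\mathcal F$ exactly when $u\in\mathcal G_j$. If $u\in\mathcal G_j$, then in the interior of $I$ the measure $\Delta u$ is carried by $S_j$, so (18) gives $\langle\Delta m,u\rangle=0$. Conversely, this equality forces $\Delta u=0$ in the interior of $I$ off $S_j\cup N$. A convex harmonic function is locally affine. Since $N$ disconnects no cell, $u\in\mathcal G_j$.

Thus $\mathcal G_j$ is the set of maximizers of $\langle-\Delta m,\cdot\rangle$ on $\mathcal F$. By Lemma 4, on $\Omega_j$,
$$
Q\tilde f\to Q_{\mathcal G_j}(y+Az)\qquad\text{as }A'\to\infty .
$$
There are finitely many $j$, so (17) gives (16) for large $A'$. This proves the first assertion. Equality (4) follows, because symmetrizing and projecting an arbitrary estimate do not increase its risk. □

## 4 REMARKS

All three propositions hold for concave densities with the same Lipschitz bound. One replaces each test density $f$ by $2-f$ and reverses the signs wherever convexity is used.

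The proof of Proposition 1 uses only the first inequality in (1). Hence (2) remains true for the projection onto any fixed closed convex subset of $\mathcal H$, and for any composition of such projections.

The construction behind Proposition 3 becomes explicit for the nonincreasing densities on $[0,1]$ considered by Rychlik (1999), with uniform weight. Let $g_1,\dots,g_M$ be nonincreasing step densities with pairwise disjoint sets of interior jump points, and let $G_i$ be their distribution functions. Define $\alpha_i$ and $\Omega_j$ as above. Let $\tilde f$ be the derivative of the broken line through $(0,0)$, $(1,1)$ and all the points
$$
\big(s,\ G_i(s)-n\alpha_i\big),\qquad s\text{ a jump point of }g_i,\quad i=1,\dots,M .
$$
This estimate is linear. On $\Omega_j$, the vertices belonging to $g_j$ lie on the graph of $G_j$, and the other interior vertices have nonpositive height. The smallest concave majorant is therefore $G_j$, and the projection of $\tilde f$ is exactly $g_j$.

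The two positive results have different uses. The estimate in Proposition 2 needs only an ordinary kernel, the bandwidth $n^{-1/(d+2)}$ and one projection. The pilot (19) has a very large number of terms and need not itself be close to the parent density, so we do not propose it for computation. It shows that linearity of the pilot imposes no loss at all, and that a lower bound exceeding the minimax risk requires a further restriction, such as the variance bound in Proposition 1.

We have not determined the smallest variance that a linear pilot must have for its projection to attain the minimax rate. For $d\ge5$, our results give the best rate at each variance level from $C/n$ to $n^{-2/(d+2)}$, but not at higher levels.

## REFERENCES

Aguilera, N. E., Forzani, L., and Morin, P. (2010). On convex regression estimators. arXiv:1006.2859.

Battey, H., and Liu, H. (2013). Smooth projected density estimation. arXiv:1308.3968.

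Birgé, L., and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, 97, 113–150.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.*, 17, 393–398.

Chen, X., Chernozhukov, V., Fernández-Val, I., Kostyshak, S., and Luo, Y. (2021). Shape-enforcing operators for generic point and interval estimators of functions. *J. Mach. Learn. Res.*, 22.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G., and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.*, 24, 508–539.

Gajek, L. (1986). On improving density estimators which are not bona fide functions. *Ann. Statist.*, 14, 1612–1618.

Han, Q., and Wellner, J. A. (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.

Kur, G., Gao, F., Guntuboyina, A., and Sen, B. (2024). Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.*, 52. arXiv:2006.02044.

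Kur, G., and Putterman, E. (2022). An efficient minimax optimal estimator for multivariate convex regression. arXiv:2205.03368.

Mammen, E. (1991). Estimating a smooth monotone regression function. *Ann. Statist.*, 19, 724–740.

Mammen, E., Marron, J. S., Turlach, B. A., and Wand, M. P. (2001). A general projection framework for constrained smoothing. *Statist. Sci.*, 16, 232–248.

Nemirovskii, A. S., Polyak, B. T., and Tsybakov, A. B. (1985). Rate of convergence of nonparametric estimates of maximum-likelihood type. *Problems Inform. Transmission*, 21, 258–272.

Parhi, R., and Nowak, R. D. (2023). Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Trans. Inform. Theory*, 69, 1125–1140.

Rychlik, T. (1999). Error reduction in density estimation under shape restrictions. *Canad. J. Statist.*, 27, 607–622.

Schuster, E. F. (1985). Incorporating support constraints into nonparametric estimators of densities. *Comm. Statist. Theory Methods*, 14, 1123–1136.

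van der Vaart, A. W., and van der Laan, M. J. (2003). Smooth estimation of a monotone density. *Statistics*, 37, 189–203.

Yang, Y., and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27, 1564–1599.
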